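# Lossless Pairwise Coupling with Few Classifier Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise coupling turns the outputs of $k(k-1)/2$ two-class models into $k$ class probabilities. We call a coupling rule lossless if its excess log loss never exceeds the total excess log loss of the two-class models; no smaller multiple of this total can be guaranteed. This paper gives a lossless rule that evaluates only $O(k\log k)$ models on average, and proves that this order is necessary for any constant-factor guarantee that holds in every run. A second rule evaluates exactly $k-1$ models and bounds the excess Brier score with a constant independent of $k$, under every two-class loss for which any rule can do so. We also compare the two methods of Wu, Lin, and Weng (2004) in the worst case. Their first method is lossless, while their second, which is used in LIBSVM, can amplify errors by a factor of order $\sqrt k$.

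**Keywords:** pairwise coupling, probability estimates, regret bounds, Markov chains, tournaments

## 1. Introduction

In multi-class probability estimation, one observes $\mathbf x$ and seeks the probabilities $p_i=P(y=i\mid\mathbf x)$ of $k$ classes. A widely used strategy trains one model for each two classes, using only the data of those classes. The model returns an estimate $r_{ij}$ of $\mu_{ij}=p_i/(p_i+p_j)$, and a *coupling rule* converts these estimates into a probability vector $\mathbf q$.

This strategy has two difficulties. At a given $\mathbf x$, most models concern unlikely classes, so they have seen few similar points and may return almost anything. There are also quadratically many models to evaluate. Wu, Lin, and Weng (2004) asked which rules are stable, and compared them by conceptual arguments and experiments. To our knowledge, it has not been shown that any rule is stable uniformly in $k$ and $\mathbf p$, nor how many models such a rule must consult.

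Assume throughout that $0<r_{ij}<1$ and $r_{ij}+r_{ji}=1$. Let $\mathrm{KL}(\mathbf p,\mathbf q)=\sum_i p_i\log(p_i/q_i)$, and let $\mathrm{kl}(a,b)$ be the same divergence between $(a,1-a)$ and $(b,1-b)$. The model for classes $i$ and $j$ is charged only when $y\in\{i,j\}$, so its excess log loss at $\mathbf x$ is

$$\varepsilon_{ij}(\mathbf p)=(p_i+p_j)\,\mathrm{kl}(\mu_{ij},r_{ij}).\tag{1}$$

Here and below, terms with $p_i+p_j=0$ are zero. The *log-loss constant* of a rule is the smallest $C$ such that

$$\mathrm{KL}(\mathbf p,\mathbf q)\le C\sum_{i<j}\varepsilon_{ij}(\mathbf p)\qquad\text{for all }r\text{ and }\mathbf p.\tag{2}$$

For a randomized rule we require (2) in every run. Averaging over $\mathbf x$ gives, for every data distribution and all two-class models,

$$\mathrm{regret}(\mathbf q)\le C\sum_{i<j}P(y\in\{i,j\})\,\mathrm{regret}(r_{ij}).\tag{3}$$

Regret means expected log loss minus that of the true probabilities. For $r_{ij}$ it is computed conditionally on $y\in\{i,j\}$, which is the distribution on which the model is trained. The weights in (3) sum to $k-1$. No rule has $C<1$, and we call a rule *lossless* if $C=1$.

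We obtain the following results.

- The first method of Wu et al. (2004) is lossless. For the Brier score, it is optimal up to a universal factor under every two-class loss (Theorems 2 and 3).
- A new lossless rule evaluates $O(k\log k)$ pairs in expectation. Every rule with constant $C$ needs $k\log_2k/(2C)$ evaluations in the worst case (Theorems 4 and 7). This is our main result.
- A randomized knockout evaluates $k-1$ pairs, the fewest possible. It has a Brier bound with a constant independent of $k$ whenever any rule has one (Theorem 8).
- The rule used in LIBSVM can give vanishing probability to a class that is certain, while the total pairwise regret tends to zero (Theorem 9).

Section 2 reviews earlier work. Section 3 determines what can be achieved with all pairs. Sections 4 and 5 develop the two new rules, and Section 6 compares the methods. Longer proofs are in the appendices.

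## 2. Survey of Existing Methods and Guarantees

### 2.1 Methods by Wu, Lin, and Weng

The first method of Wu et al. (2004) returns the unique probability vector $\mathbf p^1$ that solves

$$\sum_{j:j\ne i}(r_{ji}q_i-r_{ij}q_j)=0,\qquad i=1,\dots,k.\tag{4}$$

This positive vector is the stationary distribution of the Markov chain that jumps from $i$ to $j$ at rate $r_{ji}$. The same chain underlies Rank Centrality (Negahban et al., 2017), whose error bounds assume independent sampling noise and deteriorate with $\max_ip_i/\min_ip_i$.

The second method returns the probability vector $\mathbf p^2$ that minimizes

$$\sum_{i<j}(r_{ji}q_i-r_{ij}q_j)^2.\tag{5}$$

It is the one implemented in LIBSVM (Chang and Lin, 2011).

### 2.2 Other Methods Using All Pairs

Voting (Friedman, 1996) counts pairwise wins. Hastie and Tibshirani (1998) choose $\mathbf q$ so that $\sum_{j\neq i}q_i/(q_i+q_j)=\sum_{j\neq i}r_{ij}$ for every $i$. Price et al. (1995) give a closed formula, and Šuch and Barreda (2016) derive a rule from its behavior under a change of class priors.

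### 2.3 Methods Using Fewer Pairs

Refregier and Vallet (1991) solve $q_i/q_j=r_{ij}/r_{ji}$ on $k-1$ selected pairs. Zeng and Zhang (2022) use the pairs containing one baseline class and establish consistency for fixed $k$. The decision graph of Platt et al. (2000) evaluates $k-1$ pairs adaptively, but returns only a label. For ranking, Ailon and Mohri (2008) show that $O(k\log k)$ randomized evaluations suffice for a regret bound with factor one; our main result has a similar aim.

Fotakis et al. (2022) and Chierichetti et al. (2026) sample from and learn a distribution through random comparisons that follow the true $\mu_{ij}$. In our setting the $r_{ij}$ have arbitrary errors, which repeated queries cannot reduce.

### 2.4 Regret Bounds

Allwein et al. (2000) and Beygelzimer et al. (2009b) bound the classification error or regret of reductions to two classes. Bounds for probability estimates are known for output codes and trees (Langford and Beygelzimer, 2005; Beygelzimer et al., 2009a). Those reductions train models on unions of classes and do not apply to pairwise models.

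Three papers are closest to our Theorem 2. Titsias (2016) proves $q_y\ge\prod_{j\ne y}q_y/(q_y+q_j)$, which is the case of mutually consistent $r_{ij}$ and a point mass $\mathbf p$. Tan and Zhang (2020) study the pairwise likelihood loss of a single probability vector and derive classification regret bounds for it. Takabatake and Akaho (2021) study Gibbs sampling with incompatible conditional distributions. They show that the conditionals of its stationary distribution are, in average KL divergence, at least as close to those of any target as the given ones. Inequality (9) below is the counterpart of this fact for pairs. Their bound concerns the conditionals and not the joint distribution.

## 3. Coupling with All Pairs

Call $r$ *consistent with* a positive probability vector $\mathbf v$ if $r_{ij}=v_i/(v_i+v_j)$ for all pairs. A rule with a finite constant must return $\mathbf v$ on this input, as one sees by taking $\mathbf p=\mathbf v$ in (2).

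### 3.1 Log Loss

For a set $S$ of classes, write $p(S)=\sum_{i\in S}p_i$. For nonnegative $\mathbf p$ and positive $\mathbf u$, not necessarily normalized, define

$$D_S(\mathbf p,\mathbf u)=\sum_{i\in S}p_i\log\frac{p_i/p(S)}{u_i/u(S)}.\tag{6}$$

This function is nonnegative, continuous, and homogeneous of degree one in $\mathbf p$. The chain rule for KL divergence gives $D_{S'}\le D_S$ for $S'\subseteq S$. Note that $\varepsilon_{ij}$ equals $D_{\{i,j\}}$ with $(u_i,u_j)=(r_{ij},r_{ji})$.

At a positive $\mathbf p$, the partial derivative of $D_S$ in $p_i$, $i\in S$, and its second derivative in the direction $(p_if_i)_i$ are

$$\log\frac{p_i/p(S)}{u_i/u(S)}\qquad\text{and}\qquad\sum_{i<j;\ i,j\in S}\frac{p_ip_j}{p(S)}(f_i-f_j)^2.\tag{7}$$

We compare second derivatives by a standard form of the contraction argument of Dobrushin (1956). Let $\operatorname{osc}(\mathbf g)=\max_ig_i-\min_ig_i$.

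**Lemma 1** *Let $a_{ij}\ge0$ be rates on a finite set $V$, and put $(L\mathbf g)_i=\sum_{j\ne i}a_{ij}(g_i-g_j)$. Suppose that*

$$a_{ij}+a_{ji}+\sum_{l\ne i,j}\min(a_{il},a_{jl})\ge1\qquad\text{for all }i\ne j.\tag{8}$$

*(i) For every $\mathbf g$, $\operatorname{osc}(L\mathbf g)\ge\operatorname{osc}(\mathbf g)$.*

*(ii) If $\mathbf p$ is positive and $p_ia_{ij}=p_ja_{ji}$ for all pairs, then for every $\mathbf f$,*

$$\sum_{i<j}p_ia_{ij}(f_i-f_j)^2\ge\sum_{i<j}\frac{p_ip_j}{p(V)}(f_i-f_j)^2.$$

Appendix A contains the proof.

**Theorem 2** *The rule $\mathbf p^1$ is lossless. For every $k\geq2$, no rule has a log-loss constant below one.*

**Proof.** Let $\mathbf q=\mathbf p^1$, $V=\{1,\dots,k\}$, and $\Psi(\mathbf p)=\sum_{i<j}\varepsilon_{ij}(\mathbf p)-D_V(\mathbf p,\mathbf q)$. The rates $a_{ij}=p_j/(p_i+p_j)$ satisfy (8), so (7) and Lemma 1(ii) show that $\Psi$ is convex. By $-\log z\ge1-z$ and (4),

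$$\frac{\partial\Psi}{\partial p_i}(\mathbf q)=\sum_{j\ne i}\log\frac{q_i}{(q_i+q_j)r_{ij}}\ \ge\ \frac1{q_i}\sum_{j\ne i}(r_{ji}q_i-r_{ij}q_j)=0.\tag{9}$$

Homogeneity gives $\Psi(\mathbf q)=\nabla\Psi(\mathbf q)^T\mathbf q$. Hence

$$\Psi(\mathbf p)\ge\Psi(\mathbf q)+\nabla\Psi(\mathbf q)^T(\mathbf p-\mathbf q)=\nabla\Psi(\mathbf q)^T\mathbf p\ge0.$$

For the second claim, let $r$ be consistent with $\mathbf v\propto(1,1,\theta,\dots,\theta)$, and let $\mathbf p$ be the unit vector $\mathbf e_1$. As $\theta\to0$, both $\mathrm{KL}(\mathbf p,\mathbf v)$ and $\sum\varepsilon_{ij}(\mathbf p)$ tend to $\log2$. □

Taking $\mathbf p=\mathbf e_y$ shows that a lossless rule has $q_y\ge\prod_{j\ne y}r_{yj}$. Thus, on every test set, its total log loss is at most the total log loss of the two-class models.

### 3.2 Brier Score and Other Two-class Losses

Wu et al. (2004) also assess rules by the Brier score, whose excess value is $\|\mathbf p-\mathbf q\|_2^2$. The two-class models need not be trained by log loss, so we allow a general measure of their error.

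A *discrepancy* is a function $d:[0,1]\times(0,1)\to[0,\infty)$ such that $d(b,b)=0$, $d(a,b)=d(1-a,1-b)$, and $d(0,b)\to0$ as $b\to0$. Examples are the excess logarithmic, squared, and exponential losses. The *Brier constant* of a rule under $d$ is the smallest $C$ such that

$$\mathbb E\|\mathbf p-\mathbf q\|_2^2\le C\sum_{i<j}(p_i+p_j)\,d(\mu_{ij},r_{ij})\qquad\text{for all }r\text{ and }\mathbf p,\tag{10}$$

where the expectation is over any randomness of the rule. Define

$$\rho_k(a,b)=\frac{(a-b)^2}{|a-b|+b(1-b)+\frac1{k-1}},\qquad\rho(a,b)=\frac{(a-b)^2}{|a-b|+b(1-b)},\tag{11}$$

and let $\Lambda_k(d)=\sup_{a\ne b}\rho_k(a,b)/d(a,b)$. We write $\mathrm{TV}(\mathbf p,\mathbf q)=\frac12\|\mathbf p-\mathbf q\|_1$. Treating the positive and negative parts of $\mathbf p-\mathbf q$ separately gives $\|\mathbf p-\mathbf q\|_2^2\le2\,\mathrm{TV}(\mathbf p,\mathbf q)^2$.

**Theorem 3** *For every $k\ge2$ and every discrepancy $d$, the Brier constant of $\mathbf p^1$ is at most $8\Lambda_k(d)$, and that of any rule is at least $\Lambda_k(d)/16$. Moreover,*

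$$\mathrm{TV}(\mathbf p,\mathbf p^1)\le\sum_{i<j}(p_i+p_j)|\mu_{ij}-r_{ij}|.$$

We prove this in Appendix B. Since $\rho_k$ increases to $\rho$, a Brier constant bounded in $k$ is attainable if and only if $d\ge c\rho$ for some $c>0$. Log loss qualifies, because

$$\mathrm{kl}(a,b)=\int_a^b\frac{z-a}{z(1-z)}\,dz\ge\frac12\rho(a,b).\tag{12}$$

Squared loss does not: for $d(a,b)=(a-b)^2$ we have $\Lambda_k(d)=k-1$.

## 4. Our First Approach: Anchor Classes

We now remove most pairs from (4) without weakening the guarantee. Given a set $V$ of classes, we choose a small nonempty set $T\subseteq V$ of *anchors* and put $R=V\setminus T$. Let $G$ be the set of pairs in $V$ that contain an anchor. We evaluate only these pairs and solve

$$\sum_{j:\{i,j\}\in G}(r_{ji}u_i-r_{ij}u_j)=0\quad\text{for all }i\in V,\qquad u(V)=1.\tag{13}$$

The associated chain is irreducible, so the solution is unique and positive.

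The anchors should collectively defeat every other class many times. It is classical that a tournament has a dominating set of logarithmic size (Erdős, 1963). We find a suitable set by randomized multiplicative weights, as Grigoriadis and Khachiyan (1995) do for matrix games.

**Algorithm 1** (for a set $V$ of $n\geq1$ classes)

1. Set $T=\emptyset$ and $w_j=1$ for all $j\in V$.
2. While some $j\in V\setminus T$ has $w_j>1/(4n)$:
   - draw $t\in V\setminus T$ with probability proportional to $w_t$, and add it to $T$;
   - for each $j\in V\setminus T$, evaluate $r_{jt}$ and set $w_j\leftarrow w_j(1+r_{jt})/2$.
3. Return $T$, $R=V\setminus T$, and the solution $\mathbf u$ of (13).

We will see that one pass gives a log-loss constant of at most two. A second pass removes this factor.

**Algorithm 2**

1. Run Algorithm 1 on $\{1,\dots,k\}$ to obtain $T$, $R$, and $\mathbf u$. If $R$ is empty, return $\mathbf u$.
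2. Run Algorithm 1 on $R$ to obtain a probability vector $\mathbf u'$ on $R$.
3. Return

$$q_t=u_t\quad(t\in T),\qquad q_j=\frac{u_j+u(R)\,u'_j}{2}\quad(j\in R).\tag{14}$$

**Theorem 4** *Let $H$ be the set of pairs evaluated by Algorithm 2. For every $r$, in every run, and simultaneously for all probability vectors $\mathbf p$,*

$$\mathrm{KL}(\mathbf p,\mathbf q)\le\sum_{\{i,j\}\in H}\varepsilon_{ij}(\mathbf p).$$

*In particular, the rule is lossless. For every $r$, we have $\mathbb E|H|\le(14\log k+20)k$, and the expected number of arithmetic operations is $O(k\log^2k)$.*

The guarantee holds for every outcome of the random draws. Consequently, for any distribution of $\mathbf x$, fixing a suitable seed gives a deterministic lossless rule with the same bound on the average number of evaluations.

### 4.1 Why Anchors Suffice

The function $\Psi$ in the proof of Theorem 2 need not remain convex when pairs are deleted. We restore convexity on a cone by adding half of the divergence within $R$. We then show that any point can be moved into this cone without increasing the function. The result is the following inequality.

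**Lemma 5** *Let $\mathbf u$ solve (13), and suppose that*

$$3\prod_{t\in T}r_{jt}\ \le\ u_j\ \le\ u(T)\qquad\text{for all }j\in R.\tag{15}$$

*Then, for every nonnegative $\mathbf p$,*

$$\sum_{\{i,j\}\in G}\varepsilon_{ij}(\mathbf p)\ge D_V(\mathbf p,\mathbf u)-\frac12D_R(\mathbf p,\mathbf u)\ge\frac12D_V(\mathbf p,\mathbf u).\tag{16}$$

**Lemma 6** *The output of Algorithm 1 always satisfies (15). Moreover, $P(|T|>m)\le4n^2(3/4)^m$ for every integer $m\geq0$, and $\mathbb E|T|\le7\log n+10$.*

These lemmas are proved in Appendices C and D.

**Proof of Theorem 4.** If $R$ is empty, the inequality is Theorem 2. Otherwise, the two passes evaluate disjoint sets of pairs. Apply the first inequality of (16) to the first pass, and the outer inequality to the second pass. Their sum is

$$\begin{aligned}\sum_{\{i,j\}\in H}\varepsilon_{ij}(\mathbf p)&\ge\mathrm{KL}(\mathbf p,\mathbf u)-\frac12D_R(\mathbf p,\mathbf u)+\frac12D_R(\mathbf p,\mathbf u')\\&=\sum_{t\in T}p_t\log\frac{p_t}{u_t}+\sum_{j\in R}p_j\log\frac{p_j}{\sqrt{u_j\,u(R)\,u'_j}}.\end{aligned}$$

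By (14) and the inequality of arithmetic and geometric means, this is at least $\mathrm{KL}(\mathbf p,\mathbf q)$.

Each anchor costs fewer than $k$ evaluations, so Lemma 6 gives the bound on $\mathbb E|H|$. The arithmetic cost is established in Section 4.2. □

### 4.2 Solving (13)

No pair of $G$ lies within $R$. The equation for $j\in R$ therefore reads

$$u_j=\frac{\sum_{t\in T}r_{jt}u_t}{\sum_{t\in T}r_{tj}}.\tag{17}$$

Substituting (17) into the other equations leaves a linear system in $|T|$ unknowns. It can be formed and solved in $O(n|T|^2)$ operations. The tail bound of Lemma 6 gives $\mathbb E|T|^2=O(\log^2k)$ for each pass.

### 4.3 A Matching Lower Bound

**Theorem 7** *Suppose that a rule, possibly adaptive and randomized, satisfies (2) in every run. On the input with all $r_{ij}=1/2$, it evaluates at least $k\log_2k/(2C)$ pairs.*

**Proof.** Fix a run on this input. Let $\mathbf q$ be its output and $n_y$ the number of evaluated pairs containing $y$. For a given $y$, change $r_{yj}$ to $1-\theta$ on every unevaluated pair $\{y,j\}$. The same random choices produce the same output. Applying (2) with $\mathbf p=\mathbf e_y$ and letting $\theta\to0$ gives

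$$-\log q_y\le Cn_y\log2.$$

Thus $\sum_y2^{-Cn_y}\le1$. By Jensen's inequality, the mean of the $n_y$ is at least $(\log_2k)/C$. The number of evaluated pairs is $\frac12\sum_yn_y$. □

It is also necessary that the pairs depend on the input. Suppose that a fixed set of pairs omits $\{1,2\}$, and take $r_{1j}=r_{2j}=1-\theta$ for $j\ge3$. One of the first two classes, say class 1, receives probability at most $1/2$ regardless of $r_{12}$. With $r_{12}=1-\theta$ and $\mathbf p=\mathbf e_1$, the total pairwise regret tends to zero as $\theta\to0$. Such a rule has no finite constant.

## 5. Our Second Approach: A Weighted Knockout

For the Brier score, we can reduce the number of evaluations to $k-1$. Like Refregier and Vallet (1991), we solve $q_i/q_j=r_{ij}/r_{ji}$ on a spanning tree. Stability comes from the choice of tree.

Each surviving class represents the classes that it has eliminated, directly or indirectly. Its multiplier $M_i$ is the estimated mass of this group, including itself, relative to its own mass. A match is won with probability proportional to group mass, as in weighted reservoir sampling (Chao, 1982).

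**Algorithm 3**

1. Let all classes be survivors, with $M_i=1$.
2. While at least two survivors remain:
   - choose any two survivors $i,j$, evaluate $r_{ij}$, and put $N=M_ir_{ij}+M_jr_{ji}$;
   - with probability $M_ir_{ij}/N$, eliminate $j$ and set $M_i\leftarrow N/r_{ij}$;
   - otherwise, eliminate $i$ and set $M_j\leftarrow N/r_{ji}$.
3. Return the probability vector $\mathbf q$ with $q_i/q_j=r_{ij}/r_{ji}$ on all evaluated pairs.

The evaluated pairs form a spanning tree, so $\mathbf q$ is unique and is found in $O(k)$ operations. With a balanced schedule, the matches take $\lceil\log_2k\rceil$ parallel rounds.

**Theorem 8** *For every $r$, every $\mathbf p$, and every schedule of matches, Algorithm 3 satisfies*

$$\mathbb E\,\mathrm{TV}(\mathbf p,\mathbf q)\le2\sum_{i<j}(p_i+p_j)|\mu_{ij}-r_{ij}|,\tag{18}$$

$$\mathbb E\,\mathrm{TV}(\mathbf p,\mathbf q)^2\le32\sum_{i<j}(p_i+p_j)\,\rho(\mu_{ij},r_{ij}).\tag{19}$$

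Appendix E gives the proof. If $d\ge c\rho$, then (19) gives a Brier constant of at most $64/c$. By Theorem 3, this covers every discrepancy for which any rule has a constant bounded in $k$.

A rule that always evaluates fewer than $k-1$ pairs has no finite Brier constant. To see this, draw $\mathbf v$ uniformly from the simplex and let $r$ be consistent with it. By (10), the rule must return $\mathbf v$ almost surely. However, each of the finitely many possible sets of evaluated pairs forms a disconnected graph, and its entries do not change when the total masses of the components vary. For any fixed seed, the output therefore equals $\mathbf v$ with probability zero.

Algorithm 3 does not replace Algorithm 2 for log loss. Take $k=3$, $\mathbf p=\mathbf e_1$, and $r_{12}=r_{13}=1/2$, and let $r_{23}\to0$. If class 2 first eliminates class 1, then $q_1\to0$, although the total pairwise regret stays at $2\log2$.

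## 6. Relations Between the Methods

Formulas (4) and (5) use the same residuals, but their worst-case behavior is very different. In the following example class 1 is certain. All models involving it are perfect in the limit, except one that makes a small error. The other models are undecided.

**Theorem 9** *Let $k\ge3$, $0<\eta\le1/2$, and $\mathbf p=\mathbf e_1$. Set $r_{21}=\eta$, $r_{j1}=\theta$ for $j\ge3$, and $r_{ij}=1/2$ for distinct $i,j\ge2$. Then*

$$\lim_{\theta\to0}\sum_{i<j}\varepsilon_{ij}(\mathbf p)\le2\eta,\qquad\limsup_{\theta\to0}\,(\mathbf p^2)_1\le\frac1\eta\sqrt{\frac6{k-1}}.$$

*For $k\ge101$, the log-loss constant of $\mathbf p^2$ is at least $\sqrt{k-1}/15$.*

**Proof.** The first limit is $-\log(1-\eta)\le2\eta$. The objective (5) converges uniformly on the simplex to

$$J(\mathbf q)=\big(\eta q_1-(1-\eta)q_2\big)^2+\sum_{j\ge3}q_j^2+\frac14\sum_{2\le i<j}(q_i-q_j)^2.$$

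Every limit point $\mathbf q$ of $\mathbf p^2$ therefore minimizes $J$. Comparison with the uniform distribution on $\{2,\dots,k\}$ gives $J(\mathbf q)\le1/(k-1)$. By the Cauchy–Schwarz inequality,

$$\eta q_1\le\big(\eta q_1-(1-\eta)q_2\big)+2\cdot\frac{q_2-q_3}{2}+q_3\le\sqrt{6J(\mathbf q)}.$$

For the last claim take $\eta=5/\sqrt{k-1}$. Then $q_1<1/2$, so the constant is at least $(\log2)/(2\eta)\ge\sqrt{k-1}/15$. □

With $\eta=k^{-1/4}$ and sufficiently small $\theta$, the total pairwise regret tends to zero as $k$ grows, and so does the probability that $\mathbf p^2$ gives to the certain class. Every lossless rule gives that class a probability tending to one. This worst-case statement for large $k$ does not contradict the real-data experiments of Wu et al. (2004), which have at most 26 classes.

Voting and normalized row sums have no finite constant for $k\geq3$. They never assign more than $2/k$ to a class, so they fail even on consistent inputs.

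The method of Hastie and Tibshirani (1998) is exact on consistent inputs but is not lossless. For $(r_{12},r_{13},r_{23})=(0.59,0.81,0.99)$ it returns $(9,9,1)/19$, and $9/19<r_{12}r_{13}$.

| Rule | Pairs evaluated | Log-loss constant | Brier constant for $d=\mathrm{kl}$ |
|---|---|---|---|
| Voting, row sums | $k(k-1)/2$ | $\infty$ | $\infty$ |
| Any fixed incomplete set of pairs | $<k(k-1)/2$ | $\infty$ | $\infty$ |
| $\mathbf p^2$ (LIBSVM) | $k(k-1)/2$ | $\Omega(\sqrt k)$ | $\Omega(\sqrt k)$ |
| $\mathbf p^1$ | $k(k-1)/2$ | $1$ | $\le1$ |
| Algorithm 2 | $O(k\log k)$ expected | $1$ | $\le1$ |
| Algorithm 3 | $k-1$ | $\infty$ | $\le128$ |

Table 1: Worst-case guarantees for $k\ge3$. The upper bounds in the last column follow from Pinsker's inequality and from (12) and (19). The lower bounds follow from the examples given above.

These results have several limits. The savings concern prediction, since all two-class models must still be available. The explicit bound in Theorem 4 falls below $k(k-1)/2$ only at about 200 classes, and we report no experiments. We do not determine whether $O(k)$ evaluations suffice for (2) when it is required only in expectation. The exact constants of the methods of Hastie and Tibshirani (1998) and Price et al. (1995) are also left open.

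## Appendix A. Proof of Lemma 1

(i) Assume that $\mathbf g$ is not constant, and let $g_i$ be its largest and $g_j$ its smallest entry. Then

$$(L\mathbf g)_i-(L\mathbf g)_j=(a_{ij}+a_{ji})(g_i-g_j)+\sum_{l\ne i,j}\big[a_{il}(g_i-g_l)+a_{jl}(g_l-g_j)\big].$$

Each bracket is at least $\min(a_{il},a_{jl})(g_i-g_j)$, so (8) gives the claim.

(ii) The operator $L$ is self-adjoint for $\langle\mathbf f,\mathbf g\rangle=\sum_ip_if_ig_i$. The left side of the claimed inequality is $\langle\mathbf f,L\mathbf f\rangle\ge0$. By (i), all eigenvalues on the orthogonal complement of the constants are at least one. The right side is the squared norm of the projection of $\mathbf f$ on that complement. □

## Appendix B. Proof of Theorem 3

Here and in Appendix E, write

$$s_{ij}=p_i+p_j,\qquad\xi_{ij}=p_ir_{ji}-p_jr_{ij}=s_{ij}(\mu_{ij}-r_{ij}).$$

**Upper bounds.** Let $\mathbf q=\mathbf p^1$, and use Lemma 1 with $a_{ij}=r_{ji}$. For every $\mathbf h$,

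$$\sum_ip_i(L\mathbf h)_i=\sum_{i<j}\xi_{ij}(h_i-h_j).\tag{20}$$

By Lemma 1(i), the kernel of $L$ consists of the constants. By (4), $\mathbf q^TL=0$. Hence the range of $L$ is $\{\mathbf h:\mathbf q^T\mathbf h=0\}$.

Let $S=\{i:p_i>q_i\}$ and $\tau=p(S)-q(S)=\mathrm{TV}(\mathbf p,\mathbf q)$. There is a vector $\mathbf g$ with $(L\mathbf g)_i=I_{\{i\in S\}}-q(S)$. Its oscillation is at most one, so after adding a constant we may assume $|g_i|\le1/2$. By (20),

$$\tau\le A:=\sum_{i<j}|\xi_{ij}|\,|g_i-g_j|\le\sum_{i<j}|\xi_{ij}|.$$

This proves the total variation bound.

Next put $h_i=g_i^2$. The identity $\sum_{j\ne i}r_{ji}(g_i-g_j)^2=2g_i(L\mathbf g)_i-(L\mathbf h)_i$, together with (20) and $|h_i-h_j|\le|g_i-g_j|$, gives

$$\sum_{i<j}(p_ir_{ji}+p_jr_{ij})(g_i-g_j)^2\le1+A.$$

Let $\sigma_{ij}=|\mu_{ij}-r_{ij}|+r_{ij}r_{ji}+1/(k-1)$. Since $s_{ij}r_{ij}r_{ji}\le p_ir_{ji}+p_jr_{ij}$ and $\sum_{i<j}s_{ij}=k-1$,

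$$\sum_{i<j}s_{ij}\sigma_{ij}(g_i-g_j)^2\le A+(1+A)+1.$$

The Cauchy–Schwarz inequality now yields

$$\sum_{i<j}s_{ij}\,\rho_k(\mu_{ij},r_{ij})\ge\frac{A^2}{2A+2}\ge\frac{\tau^2}{2\tau+2}\ge\frac{\tau^2}4.$$

As $\|\mathbf p-\mathbf q\|_2^2\le2\tau^2$, the Brier constant is at most $8\Lambda_k(d)$.

**Lower bound.** Suppose that a rule has a finite Brier constant $C$. Fix $a\ne b$, where by symmetry we may assume $b\le1/2$. Put

$$\sigma=|a-b|+b(1-b)+\frac1{k-1},\qquad m=\Big\lceil\frac1{2\sigma}\Big\rceil.$$

Then $1\le m\le k-1$ and $\max(a,b)\le2\sigma$. Thus $Z_a=1+(m-1)a$ and $Z_b=1+(m-1)b$ lie in $[1,2]$. Take

$$\mathbf p=\frac1{Z_a}(1-a,\underbrace{a,\dots,a}_m,0,\dots,0),\qquad\mathbf v\propto(1-b,\underbrace{b,\dots,b}_m,\theta,\dots,\theta),$$

and let $r$ be consistent with $\mathbf v$. By (10), the rule returns $\mathbf v$ almost surely.

Each pair $\{1,j\}$ with $2\le j\le m+1$ contributes $d(a,b)/Z_a$ to the sum in (10). Pairs within $\{2,\dots,m+1\}$ contribute zero, and all other contributions vanish as $\theta\to0$. Also, $p_1-v_1\to m(b-a)/(Z_aZ_b)$. Therefore

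$$C\,d(a,b)\ge\frac{m(a-b)^2}{Z_aZ_b^2}\ge\frac{(a-b)^2}{16\sigma}=\frac{\rho_k(a,b)}{16}.\qquad\square$$

## Appendix C. Proof of Lemma 5

The second inequality in (16) follows from $D_R\le D_V$. For the first, define

$$\Psi(\mathbf p)=\sum_{\{i,j\}\in G}\varepsilon_{ij}(\mathbf p)-D_V(\mathbf p,\mathbf u)+\frac12D_R(\mathbf p,\mathbf u).$$

By continuity it suffices to show that $\Psi(\mathbf p)\ge0$ for positive $\mathbf p$. Consider the convex cone

$$K=\{\mathbf p>0:\ p_j\le p(T)\text{ for all }j\in R\}.$$

It contains $\mathbf u$ by (15).

**Step 1: $\Psi$ is convex on $K$.** Fix $\mathbf p\in K$ and define

$$a_{ij}=\frac{p_j}{p_i+p_j}\quad\text{if }\{i,j\}\in G,\qquad a_{ij}=\frac{p_j}{2p(R)}\quad\text{if }i,j\in R.$$

Then $p_ia_{ij}=p_ja_{ji}$. By (7) and Lemma 1(ii), we only need to check (8).

For pairs in $G$, $a_{ij}+a_{ji}=1$. Now let $i,j\in R$ with $p_i\le p_j$. In (8), the terms $a_{ij}$, $a_{ji}$, and those with $l\in R$ sum to $1/2$. The terms with $l\in T$ sum to

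$$\sum_{t\in T}\frac{p_t}{p_t+p_j}\ge\frac{p(T)}{p(T)+p_j}\ge\frac12.$$

**Step 2: $\Psi\ge0$ on $K$.** The gradients of $D_V(\cdot,\mathbf u)$ and $D_R(\cdot,\mathbf u)$ vanish at $\mathbf u$. The calculation (9), with (13) in place of (4), therefore shows that $\nabla\Psi(\mathbf u)$ has nonnegative entries. Convexity and homogeneity give $\Psi(\mathbf p)\ge\nabla\Psi(\mathbf u)^T\mathbf p\ge0$ on $K$.

**Step 3: reduction to $K$.** Suppose that $j\in R$ and $p_j\ge p(T)$. By (7) and $u(V)=1$,

$$\frac{\partial\Psi}{\partial p_j}=-\sum_{t\in T}\log\Big(1+\frac{p_t}{p_j}\Big)+\log\frac{p(V)}{\sqrt{p_j\,p(R)}}+\log\frac{\sqrt{u_j\,u(R)}}{\prod_{t\in T}r_{jt}}.$$

The first term is at least $-p(T)/p_j\ge-1$. The second is nonnegative. The third is at least $\log3>1$, by $u(R)\ge u_j$ and (15). Hence the derivative is positive.

Starting from any positive $\mathbf p$, lower each coordinate $j\in R$ with $p_j>p(T)$ to $p(T)$, one at a time. This leaves $p(T)$ unchanged, does not increase $\Psi$, and ends in $K$. Step 2 completes the proof. □

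## Appendix D. Proof of Lemma 6

**Condition (15).** Fix $j\in R$. At termination,

$$\frac1{4n}\ge w_j=\prod_{t\in T}\Big(1-\frac{r_{tj}}2\Big)\ge1-\frac12\sum_{t\in T}r_{tj}.$$

Thus $\sum_tr_{tj}\ge1$, and (17) gives $u_j\le u(T)$. As this holds for all $j\in R$, we have $1\le(|R|+1)u(T)\le n\,u(T)$.

Let $t^*$ minimize $r_{jt}$ over $t\in T$. By (17),

$$u_j\ge\frac{r_{jt^*}\,u(T)}{|T|}\ge\frac{r_{jt^*}}{n^2}.$$

Since $z\le((1+z)/2)^2$, and each factor of $w_j$ is at least $1/2$,

$$\prod_{t\in T\setminus\{t^*\}}r_{jt}\le(2w_j)^2\le\frac1{4n^2}.$$

Together these inequalities give $\prod_{t\in T}r_{jt}\le u_j/4$.

**The number of anchors.** Let $W$ be the total weight of $V\setminus T$ before an iteration. Its conditional expectation afterwards is

$$\frac1W\sum_{t\ne j}w_tw_j\frac{1+r_{jt}}2=\frac3{2W}\sum_{t<j}w_tw_j\le\frac34W,$$

where the indices range over $V\setminus T$ and we used $r_{jt}+r_{tj}=1$.

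Let $W_m$ be this total after $m$ iterations if the loop continues, and zero otherwise. Then $\mathbb EW_m\le n(3/4)^m$. If $|T|>m$, then $W_m>1/(4n)$, so Markov's inequality gives the tail bound. Summing it yields

$$\mathbb E|T|\le\lceil\log_{4/3}(4n^2)\rceil+4\le7\log n+10.\qquad\square$$

## Appendix E. Proof of Theorem 8

In formulas concerning a match, $M_i$ and $M_j$ are the values just before it. Survivors have multipliers of at least one, so $N\ge1$. Let $\pi_i=M_ir_{ij}/N$ and $\pi_j=M_jr_{ji}/N$ be the winning probabilities.

**Step 1: each pair has expected weight one.** Set the multiplier of an eliminated class to zero. A match preserves the conditional mean of each multiplier, because $\pi_iN/r_{ij}=M_i$. A match other than $i$ against $j$ changes at most one of $M_i$ and $M_j$. Thus $M_iM_j$, stopped just before these classes meet, is a martingale. If they never meet, its final value is zero. Therefore

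$$\mathbb E\big[M_iM_j\,I_{\{i\text{ meets }j\}}\big]=1.\tag{21}$$

**Step 2: a bound for each run.** At any time the evaluated pairs form a forest with one survivor in each component. Let $A_i$ be the component of the survivor $i$, and let $\mathbf q$ be the final output. By induction, $M_i=q(A_i)/q_i$.

For $l\in A_i$, define $z_l=p_iq_l/q_i$. Initially $\mathbf z=\mathbf p$. When $i$ eliminates $j$, the vector $\mathbf z$ changes only on $A_j$, and the $\ell_1$ norm of the change is

$$X=M_j\Big|p_i\frac{r_{ji}}{r_{ij}}-p_j\Big|=\frac{M_j|\xi_{ij}|}{r_{ij}}.\tag{22}$$

Write $X_m$ for this quantity at match $m$.

At the end, $\mathbf z=\lambda\mathbf q$ for some $\lambda\ge0$. If $\lambda\le1$, then $\sum_l(p_l-q_l)_+\le\|\mathbf p-\lambda\mathbf q\|_1$. If $\lambda>1$, the same bound holds for $\sum_l(q_l-p_l)_+$. In either case,

$$\mathrm{TV}(\mathbf p,\mathbf q)\le\sum_mX_m.\tag{23}$$

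**Step 3: the first moment.** Given the history before a match of $i$ and $j$, the mean of (22) over its two outcomes is $2M_iM_j|\xi_{ij}|/N\le2M_iM_j|\xi_{ij}|$. Now (21) and (23) give (18).

**Step 4: the second moment.** We use an argument of Hardy type. Put

$$S_m=\min(1,X_1+\dots+X_m),\qquad Z_m=S_m-S_{m-1},\qquad S=S_{k-1},$$

with $S_0=0$. By (23), $\mathrm{TV}(\mathbf p,\mathbf q)\le S$. If $i$ eliminates $j$ at match $m$, set $b_m=s_{ij}\pi_j$. Let $\omega_m=b_m+Z_m$.

Given the history before the match, the mean of $b_m$ is

$$2s_{ij}\pi_i\pi_j\le2(\pi_jp_i+\pi_ip_j).$$

The right side is twice the expected $\mathbf p$-mass of the eliminated class. Each class is eliminated at most once, $b_m\le1$, and $\sum_nZ_n\le1$. Thus, if $\mathcal F_m$ is the history through match $m$,

$$\mathbb E\Big[\sum_{n\ge m}\omega_n\ \Big|\ \mathcal F_m\Big]\le1+2+1=4.$$

Changing the order of summation gives

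$$\mathbb E\sum_n\omega_nS_n^2=\mathbb E\sum_m(S_m^2-S_{m-1}^2)\sum_{n\ge m}\omega_n\le4\,\mathbb ES^2.$$

Also $S^2\le2\sum_mS_mZ_m$. With the convention $0/0=0$, the Cauchy–Schwarz inequality gives

$$\mathbb ES^2\le2\big(4\,\mathbb ES^2\big)^{1/2}\Big(\mathbb E\sum_m\frac{Z_m^2}{\omega_m}\Big)^{1/2}.$$

Since $Z_m\le X_m$ and $z^2/(b_m+z)$ increases with $z\geq0$,

$$\mathbb ES^2\le16\,\mathbb E\sum_m\frac{X_m^2}{b_m+X_m}.\tag{24}$$

For a match of $i$ and $j$, the outcome in which $i$ wins contributes

$$\pi_i\frac{X_m^2}{b_m+X_m}=\frac{M_iM_j\,\xi_{ij}^2}{N|\xi_{ij}|+s_{ij}r_{ij}r_{ji}}\le M_iM_j\,s_{ij}\,\rho(\mu_{ij},r_{ij})$$

to the conditional mean of the summand. The other outcome contributes the same amount. Substituting into (24) and using (21) proves (19). □
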